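# Convex Image Restoration on a Bounded Intensity Range: Gibbs Sampling with the Exact Poisson-Gaussian Likelihood Mixes in O(log N) Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact Poisson-Gaussian neg-log-likelihood is convex, which makes the mode of the posterior distribution computable. We show that convexity also gives fast access to the whole distribution. Consider an image with $N$ pixels and a bounded intensity range, a nonnegative blur with bounded column sums, and a convex penalty with bounded partial derivatives, such as total variation. We prove that the random-scan Gibbs sampler reaches the exact posterior in $O(\log N)$ sweeps, from every initial image and for every observation. For pixel-by-pixel updates this order is optimal. No smoothness of the penalty, strong convexity, invertibility of the blur or weak coupling is assumed. The constant depends only on the read noise level $\sigma>0$ and on a bound $B$ that combines the intensity range, the column sums and the derivatives of the penalty. It is exponential in $B$, which cannot be avoided in general, and polynomial in $B$ under strong convexity. For finite-range models, we deduce that the posterior mean depends exponentially weakly on distant data. The mixing bound also holds for every convex energy on a cube with bounded partial derivatives.

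## 1 Introduction

Low-count images are corrupted both by photon noise and by Gaussian read noise. Chouzenoux, Jezierska, Pesquet and Talbot [5] showed that the exact likelihood of this mixture can be used for restoration. Its negative logarithm is convex with a Lipschitz gradient, so the maximum *a posteriori* estimate can be computed under a range constraint and a nonsmooth convex penalty. The posterior mean and credible intervals require more, namely samples from the posterior. A later variational Bayesian treatment approximates both the posterior and the likelihood [14]. Langevin and split Gibbs schemes for photon-limited data generally target a smoothed or relaxed model [8, 15].

The Gibbs sampler of Geman and Geman [9] needs no such approximation, and the question is how many sweeps it takes. Bounds of order $\log N$ are classical under Dobrushin-type conditions of weak dependence; see [10] for image restoration and [4] for entropy contraction. These conditions restrict the blur and the regularization weight. Without them, the bounds of [13, 17] for coordinate sampling in convex bodies are polynomials of high degree in $N$.

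Two earlier results are closest to ours. Ascolani, Lavenant and Zanella [1] proved a dimension-free entropy contraction per sweep for strongly convex energies whose nonseparable part is smooth. Both assumptions fail in the setting of [5], where the blur can be singular and total variation is neither smooth nor separable. Klartag [11] showed that the faces of a cube can replace strong convexity in transport and log-Sobolev inequalities. Those inequalities, like the recent Kannan–Lovász–Simonovits theorem [2], control a continuous diffusion and not the Gibbs sampler.

We borrow from [1] the use of Knothe's map to split relative entropy among coordinates, and from [11] the use of the faces of the cube. The effect of the faces is also known for random interfaces between two walls [3]. Our main new ingredient is a one-dimensional exponential inequality (Lemma 4). It tolerates the kinks of the penalty, and it is uniform in the data, although the Lipschitz constant found in [5] grows exponentially with the largest observation.

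For a bounded intensity range and a convex penalty with bounded partial derivatives, we obtain:

- an entropy factorization for the exact posterior, whose constant depends neither on the image size nor on the data (Theorem 1);
- mixing of the Gibbs sampler in $O(\log N)$ sweeps from any initial image, in sequential or parallel form (Theorem 2);
- exponential locality of the posterior for finite-range models, at every regularization weight (Theorem 3);
- the same mixing bound for general convex energies on a cube (Corollary 1), with examples showing what cannot be improved.

Section 2 introduces the model and proves the entropy factorization. Section 3 describes the sampler and its convergence. Section 4 gives consequences and lower bounds, and Section 5 concludes.

## 2 Degradation model

### 2.1 Posterior distribution

Let $C=[0,x^+]^N$ with $0<x^+<\infty$. Let $H\in[0,\infty)^{Q\times N}$ be the blur and $c\in[0,\infty)^Q$ a background. An image $\bar x\in C$ yields observations $y_i=z_i+w_i$, where the variables $z_i\sim\mathcal P([H\bar x+c]_i)$ and $w_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. Up to a constant, the neg-log-likelihood is

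$$\Phi(x)=\sum_{i=1}^Q\big(u_i-\log s_i(u_i)\big),\qquad u=Hx+c,\qquad s_i(v)=\sum_{n\ge0}\frac{v^n}{n!}e^{-(y_i-n)^2/(2\sigma^2)}.$$

The vector $y\in\mathbb R^Q$ is arbitrary in all that follows. The penalty $\rho$ is convex on $C$ and satisfies

$$|\rho(x)-\rho(x')|\le\sum_j\lambda_j|x_j-x_j'|. \tag{1}$$

The posterior $\pi$ has density proportional to $e^{-f}$ on $C$, where $f=\Phi+\rho$.

Fix a number $B\ge1$ such that

$$B\ge x^+\max_j\big(\lambda_j+[H^\top\mathbf 1]_j\big). \tag{2}$$

Let $\alpha\in[0,1]$ be such that $f(x)-\frac\alpha2\|x/x^+\|^2$ is convex. The value $\alpha=0$ is always allowed, with $1/\alpha=+\infty$. The letter $K$ denotes universal constants that may change from line to line, and $\mathrm{KL}$ denotes relative entropy.

Write $\rho$ as a finite sum of terms. Two distinct pixels *interact* if some row of $H$ is nonzero at both, or if some term of $\rho$ depends on both. A partition $S_1,\dots,S_m$ of the pixels is *admissible* if no class contains two interacting pixels. The partition into singletons is always admissible. Let $P_S$ be the kernel that redraws the pixels in $S$ from their conditional law under $\pi$ given the others.

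**Theorem 1.** *There is a universal constant $K_0$ for which the following holds. Assume (1)–(2) and set*

$$\kappa=K_0\,e^{2/\sigma^2}B^3\min\{e^B,1/\alpha\}. \tag{3}$$

*For every $y\in\mathbb R^Q$, every admissible partition and every probability measure $\mu$ with bounded density on $C$,*

$$\mathrm{KL}(\mu\|\pi)\le\kappa\sum_{l=1}^m\Big(\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu P_{S_l}\|\pi)\Big). \tag{4}$$

The proof occupies the rest of this section. In all proofs we rescale $x$ and $H$ so that $x^+=1$, which leaves $B$ and $\alpha$ unchanged. We write

$$f=R-L,\qquad R(x)=\rho(x)+\mathbf 1^\top(Hx+c),\qquad L(x)=\sum_i\log s_i([Hx+c]_i).$$

The function $R$ is convex and $B$-Lipschitz in each coordinate.

### 2.2 Properties of the likelihood

As in [5], put $\xi_i=s_i'/s_i>0$ and $\eta_i=-\xi_i'$. Set $q=e^{-1/\sigma^2}$. The following pointwise bound refines the estimate $0\le\eta_i\le\eta_i(0)$ of [5].

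**Lemma 1.** *On $[0,\infty)$, the function $v\xi_i(v)$ is nondecreasing and $0\le\eta_i\le(1-q)\xi_i^2$.*

*Proof.* For $v>0$, normalize the terms of $s_i(v)$ to a probability distribution on the integers. Its mean is $v\xi_i(v)$, and the derivative of this mean with respect to $\log v$ is the variance. This proves the first claim.

Comparing coefficients gives $s_i'(v)=\xi_i(0)s_i(qv)$, the classical equation of the deformed exponential [16]. Hence $s_i''(v)/s_i'(v)=q\xi_i(qv)$, and

$$\eta_i(v)=\xi_i(v)\big(\xi_i(v)-q\xi_i(qv)\big).$$

This is nonnegative by the first claim. Therefore $\xi_i(qv)\ge\xi_i(v)$, which gives the upper bound. $\square$

Thus $L$ is concave, and $\partial_jL(x)=\sum_iH_{ij}\xi_i(u_i)$ satisfies

$$0\le\partial_jL(x')\le\delta^{-1}\partial_jL(x)\qquad\text{if }0<\delta\le1\text{ and }x'\ge\delta x\text{ coordinatewise}. \tag{5}$$

Fix all pixels except $x_j=t$, and let $r(t)$ and $\ell(t)$ be the restrictions of $R$ and $L$. The conditional density of $x_j$ is $p\propto e^{\ell-r}$ on $[0,1]$. The derivative $\zeta=\ell'$ is either identically zero, or positive with

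$$0\le(1/\zeta)'(t)\le\min\Big\{1-q,\ \frac1{t\zeta(t)}\Big\}. \tag{6}$$

Indeed, $-\zeta'=\sum_iH_{ij}^2\eta_i(u_i)$. By Lemma 1 this is at most $(1-q)\zeta^2$. It is also at most $\zeta/t$, because $H_{ij}t\,\eta_i(u_i)\le u_i\eta_i(u_i)\le\xi_i(u_i)$.

The tangent plane bounds a decrease of $f$ by a sum over pixels. That bound is too crude where $L$ is steep, and we correct it as follows. The vectors $e_j$ form the canonical basis.

**Lemma 2.** *Let $f$ be differentiable at an interior point $x$ of $C$, and let $x+\theta\in C$. For any $J\subset\{j:\theta_j>0\}$,*

$$f(x)-f(x+\theta)\le-\sum_{j\notin J}\theta_j\partial_jf(x)+\sum_{j\in J}(2\Delta_j+B)-\frac\alpha4\|\theta\|^2,$$

*where $\Delta_j=L(x+\theta_je_j)-L(x)$.*

*Proof.* Let $\theta_J$ equal $\theta$ on $J$ and zero elsewhere. Put $x'=x+(\theta-\theta_J)/2$ and $x''=x+\theta/2$. By convexity,

$$f(x)-f(x+\theta)\le2\big(f(x)-f(x'')\big)-\frac\alpha4\|\theta\|^2,\qquad 2\big(f(x)-f(x')\big)\le-\sum_{j\notin J}\theta_j\partial_jf(x).$$

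It remains to bound $f(x')-f(x'')$. First, $R(x')-R(x'')\le B|J|/2$. Next, $x'+s\theta_J/2\ge(x+s\theta_je_j)/2$ for $j\in J$ and $s\in[0,1]$. By (5),

$$L(x'')-L(x')=\sum_{j\in J}\int_0^1\frac{\theta_j}2\,\partial_jL(x'+s\theta_J/2)\,ds\le\sum_{j\in J}\int_0^1\theta_j\,\partial_jL(x+s\theta_je_j)\,ds=\sum_{j\in J}\Delta_j.\qquad\square$$

### 2.3 Inequalities for one pixel

In this subsection $r,\ell,\zeta,p$ are as above, and integrals are over $[0,1]$ unless stated otherwise. We use the one-sided Huber function

$$h(s)=\max_{a\ge-1}\Big(as-\frac{a^2}2\Big)=\begin{cases}s^2/2,&s\ge-1,\\ |s|-1/2,&s<-1.\end{cases}$$

It is convex and satisfies

$$h'(s)^2\le2h(s),\qquad h(s)\le sh'(s)\le2h(s),\qquad h(s_1+s_2)\le2h(s_1)+2h(s_2).$$

We first prove two Hardy inequalities.

**Lemma 3.** *Let $\varphi\in C^1[0,1]$ satisfy $|\varphi|\le1$ and $\varphi(0)=\varphi(1)=0$. Put $X=\int h(-\varphi')p$ and $Y=\int\varphi^2p$. Then*

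$$Y\le2e^BX,\qquad\int h(\zeta\varphi)\,p\le8q^{-2}(X+B^2Y). \tag{7}$$

*Proof.* Jensen's inequality gives $\varphi(t)^2/2=h(\varphi(t))\le\int_t^1h(-\varphi')$. Since $\ell$ is nondecreasing, $p(t)\le e^Bp(s)$ for $t\le s$. The first inequality follows.

For the second, we may assume $\zeta>0$. Put $\gamma=\zeta\varphi$. By (6), almost everywhere,

$$\begin{aligned}\frac1p\Big(\frac{h(\gamma)p}{\zeta}\Big)'&=h'(\gamma)\varphi'+\big(h(\gamma)-\gamma h'(\gamma)\big)(1/\zeta)'+h(\gamma)-\frac{r'h(\gamma)}\zeta\\&\ge h'(\gamma)\varphi'+q\,h(\gamma)-B|\varphi|\,|h'(\gamma)|.\end{aligned}$$

Integrate against $p$. The boundary terms vanish, so

$$q\int h(\gamma)p\le\int\big(-h'(\gamma)\varphi'+B|\varphi||h'(\gamma)|\big)p.$$

Multiply by $q/4$ and put $a=qh'(\gamma)/4\ge-1$. We have $-a\varphi'\le a^2/2+h(-\varphi')$, $|a|B|\varphi|\le a^2/2+B^2\varphi^2/2$ and $a^2\le q^2h(\gamma)/8$. These give the claim. $\square$

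The next lemma is the core of the argument.

**Lemma 4.** *Let $\tau=1/\kappa$, with $K_0$ large enough in (3). Let $T$ be an increasing $C^1$ diffeomorphism of $[0,1]$. Put*

$$\theta(t)=T(t)-t,\qquad g=\zeta\theta,\qquad\Delta=\ell\circ T-\ell,$$

$$G=\log T'-\frac\alpha4\theta^2+\begin{cases}g-r'\theta,&g\le1/\tau,\\2\Delta+B,&g>1/\tau.\end{cases}$$

*Then $\int e^{\tau G}p\le1$.*

*Proof.* We take $K_0\ge8$, so that $\tau B\le1/8$. The constants $K$ below do not depend on $K_0$.

We damp the negative displacements by setting

$$\varphi=\theta\ \text{ where }g\ge0,\qquad\varphi=\frac{e^{\tau g}-1}{\tau\zeta}\ \text{ where }g<0,\qquad\gamma=\zeta\varphi.$$

Then $|\varphi|\le|\theta|$, and $\varphi$ satisfies the assumptions of Lemma 3. We claim that, almost everywhere,

$$\begin{aligned}e^{\tau G}\le{}&1+\tau(\varphi'+\gamma-r'\varphi)-\frac\tau{12}\big(h(-\varphi')+\alpha\varphi^2\big)\\&+K\tau^2\big(Bh(\gamma)+B^2\varphi^2\big)+Ke^{4\tau\Delta}\mathbf 1_{g>1/\tau}.\end{aligned} \tag{8}$$

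By concavity of $s\mapsto s^{4\tau}$,

$$(T')^{2\tau}\le1+4\tau(\sqrt{T'}-1)=1+2\tau\theta'-2\tau(\sqrt{T'}-1)^2\le1+2\tau\theta'-\frac\tau3h(-\theta'). \tag{9}$$

Hence, whenever $\tau|Z|\le3$,

$$(T')^\tau e^{\tau Z}\le\tfrac12(T')^{2\tau}+\tfrac12e^{2\tau Z}\le1+\tau(\theta'+Z)-\frac\tau6h(-\theta')+K\tau^2Z^2. \tag{10}$$

*Case $0\le g\le1/\tau$.* Here $\varphi=\theta$, $\gamma=g$ and $h(\gamma)=g^2/2$. Inequality (8) follows from (10) with $Z=g-r'\theta-\alpha\theta^2/4$.

*Case $g>1/\tau$.* Again $\varphi=\theta$ and $\gamma=g$. We have $e^{\tau G}\le\frac12(T')^{2\tau}+e^{4\tau\Delta}$ and $g-r'\theta\ge0$. So (8) follows from (9).

*Case $g<0$.* Put $E=e^{\tau g}=1+\tau\gamma$. Inequality (10) with $Z=-r'\theta-\alpha\theta^2/4$ gives

$$e^{\tau G}\le1+\tau(E\theta'+\gamma-r'E\theta)-\frac\tau6Eh(-\theta')-\frac{\tau\alpha}4E\theta^2+K\tau^2B^2E\theta^2. \tag{11}$$

We now replace $\theta$ by $\varphi$. The quantity $d=Eg-\gamma$ satisfies $0\le d\le\tau|g||\gamma|$, because $0\le1-e^{-z}-ze^{-z}\le z(1-e^{-z})$ for $z\ge0$. A direct computation gives

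$$E\theta-\varphi=d/\zeta,\qquad E\theta'-\varphi'=d\,(1/\zeta)'.$$

Since $T\ge0$, we have $|g|\le t\zeta$. Thus (6) gives $(1/\zeta)'\le\min\{1,1/|g|\}$. Moreover:

- if $\tau|g|\le1$, then $|g|\le2|\gamma|$, $|\theta|\le2|\varphi|$ and $E\ge1/3$;
- if $\tau|g|>1$, then $|\gamma|\ge1/(2\tau)$ and $4\tau h(\gamma)\ge1$.

In both situations we obtain

$$\begin{gathered}0\le E\theta'-\varphi'\le\tau|\gamma|\min\{1,|g|\}\le\min\{1,4\tau h(\gamma)\},\\|E\theta-\varphi|\le\tau|\gamma||\theta|\le\tau\big(2h(\gamma)+\varphi^2\big),\\E\theta^2\le\varphi^2\le3E\theta^2+4\tau h(\gamma).\end{gathered}$$

The bound $E\theta^2\le\varphi^2$ is the inequality $ze^{-z/2}\le1-e^{-z}$. The first line also yields $h(-\varphi')\le2Eh(-\theta')+4\tau h(\gamma)$. Substituting these estimates in (11) proves (8).

*The last term of (8).* Let $b=\int_{g>1/\tau}p$, so that $b\le2\tau^2\int h(\gamma)p$. Fix $k\ge0$. If $\Delta(t)>2/\tau+k$, define $\tilde t\in(t,T(t))$ by $\ell(\tilde t)=\ell(t)+1/\tau+k$. Concavity of $\ell$ and monotonicity of $T$ give

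$$g(\tilde t)\ge\Delta(\tilde t)\ge\ell(T(t))-\ell(\tilde t)>1/\tau.$$

Furthermore $d\tilde t/dt=\zeta(t)/\zeta(\tilde t)\ge1$ and $p(\tilde t)\ge e^{1/\tau+k-B}p(t)\ge e^kp(t)$. A change of variables shows that $\int_{\Delta>2/\tau+k}p\le e^{-k}b$. Therefore

$$\int_{g>1/\tau}e^{4\tau\Delta}p\le e^8b\Big(1+\int_0^\infty4\tau e^{(4\tau-1)k}dk\Big)\le K\tau^2\int h(\gamma)p.$$

*Conclusion.* The first-order term of (8) integrates to zero, since $(\varphi'+\gamma-r'\varphi)p=(\varphi p)'$. With the notation of Lemma 3,

$$\int e^{\tau G}p\le1-\frac\tau{12}(X+\alpha Y)+K\tau^2q^{-2}B^3(X+Y).$$

By (7), $X+Y\le3\min\{e^B,1/\alpha\}(X+\alpha Y)$. The right-hand side above is thus at most $1$ once $K_0\ge36K$. $\square$

### 2.4 Proof of Theorem 1

By approximation and dominated convergence, we may assume that $\mu$ has a continuous positive density on $C$. We use the same letter for a measure and its density.

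Let $T$ be the Knothe map from $\mu$ to $\pi$ [12]. Its component $T_j(x_1,\dots,x_{j-1},\cdot)$ is the increasing map that sends the law of $x_j$ given $x_1,\dots,x_{j-1}$ under $\mu$ to the corresponding law under $\pi$ given $T_1,\dots,T_{j-1}$. It is a $C^1$ diffeomorphism of $[0,1]$. Multiplying the one-dimensional change-of-variable identities gives $\mu(x)=\pi(T(x))\prod_j\partial_jT_j(x)$. Hence

$$\mathrm{KL}(\mu\|\pi)=\mathbb E_\mu\Big[f(x)-f(T(x))+\sum_j\log\partial_jT_j(x)\Big].$$

Let $G_j(x)$ be the function $G$ of Lemma 4 for the line through $x$ in direction $e_j$ and the map $T_j$, evaluated at $x_j$. Apply Lemma 2 with $\theta=T(x)-x$ and $J=\{j:\theta_j\partial_jL(x)>1/\tau\}$. This gives

$$\mathrm{KL}(\mu\|\pi)\le\sum_j\mathbb E_\mu G_j. \tag{12}$$

Let $S$ be a class of the partition. Under $\pi$, the pixels of $S$ are independent given $x_{S^c}$. The function $G_j$ depends only on $x_1,\dots,x_j$ and on the pixels that interact with $j$. In particular, if $j<k$ both lie in $S$, then $G_j$ does not depend on $x_k$. Integrating over the pixels of $S$ in decreasing order, and using Lemma 4 each time, we get

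$$\mathbb E_\pi\Big[\exp\Big(\tau\sum_{j\in S}G_j\Big)\,\Big|\,x_{S^c}\Big]\le1.$$

The variational formula and the chain rule for relative entropy now yield

$$\tau\sum_{j\in S}\mathbb E_\mu G_j\le\mathbb E_\mu\,\mathrm{KL}\big(\mu(\cdot|x_{S^c})\,\|\,\pi(\cdot|x_{S^c})\big)=\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu P_S\|\pi).$$

Summing over the classes and using (12) proves (4). $\square$

## 3 Proposed sampling method

### 3.1 Sampling problem

The total variation, Hessian, nonlocal total variation and frame penalties considered in [5] are seminorms, and so are their sums. A seminorm satisfies (1) with $\lambda_j=\rho(e_j)$. For example, take isotropic total variation with weight $\lambda$, and a blur whose columns sum to at most one. We may then choose

$$B=\max\big\{1,\ x^+\big(1+(2+\sqrt2)\lambda\big)\big\}.$$

This number involves neither the image size, nor the data, nor the width or conditioning of the blur.

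### 3.2 Gibbs sampling algorithm

---
**Algorithm 1** Random-scan Gibbs sampler.

Choose an admissible partition $S_1,\dots,S_m$ and an image $x^{(0)}\in C$.

For $k=0,1,\dots$

1. Draw $l$ uniformly from $\{1,\dots,m\}$.
2. Obtain $x^{(k+1)}$ from $x^{(k)}$ by redrawing each pixel of $S_l$ independently from its conditional density.

---

A *sweep* consists of $m$ iterations, and makes $N$ pixel updates on average. Singletons give the sequential sampler. If each pixel interacts with boundedly many others, greedy colouring gives a bounded $m$, and the updates within a class can run in parallel.

### 3.3 Convergence result

**Theorem 2.** *Under the assumptions of Theorem 1, let $\mu_k$ be the law of $x^{(k)}$.*

*(i) If $\mu_0$ has a bounded density, then $\mathrm{KL}(\mu_k\|\pi)\le\big(1-\frac1{\kappa m}\big)^k\,\mathrm{KL}(\mu_0\|\pi)$.*

*(ii) For every $x^{(0)}\in C$, every $y\in\mathbb R^Q$ and every $\varepsilon\in(0,1/2)$,*

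$$\|\mu_k-\pi\|_{\rm TV}\le\varepsilon\qquad\text{whenever}\qquad k\ge K\kappa m\big(B+\log(N/\varepsilon)\big).$$

*Proof.* Part (i) follows from (4) and the convexity of relative entropy. For (ii), we show that a short initial run produces a law whose relative entropy is bounded independently of $y$ and $x^{(0)}$.

Put $a_j=\max\{1,\partial_jL(\mathbf 1)\}$, and consider one draw $t$ of pixel $j$. Its density satisfies $p\le e^Be^\ell/\int e^\ell$. By (5), $\zeta\ge\partial_jL(\mathbf 1)\ge0$. Under the density $e^\ell/\int e^\ell$, the event $t\le\delta$ therefore has probability at most $\delta$, and the mean of $1-t$ is at most $1/a_j$. Hence, for $\delta\in(0,1)$ and any values of the other pixels,

$$\mathbb P(t\le\delta)\le e^B\delta,\qquad\mathbb P\big(a_j(1-t)\ge1/\delta\big)\le e^B\delta. \tag{13}$$

The function $e^\ell$ is convex by (6), so $e^{\ell(t)}\ge e^{\ell(1)}\big(1-\zeta(1)(1-t)\big)_+$. If all other pixels exceed $\delta$, this and (5) give

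$$p\le2e^B\max\{1,\zeta(1)\}\le2e^Ba_j/\delta. \tag{14}$$

Take $k_0=\lceil m\log(16m/\varepsilon)\rceil$ and $\delta=\varepsilon e^{-B}/(16k_0N)$. Let $A$ be the event that:

- every class is chosen during the first $k_0$ iterations, and again during the next $k_0$;
- none of the draws in these $2k_0$ iterations falls in either event of (13).

A union bound gives $\mathbb P(A^c)\le3\varepsilon/8$.

Let $\mu$ be the law of $x^{(2k_0)}$ given $A$. Condition on the sequence of classes, and apply (14) successively to the last draw of each pixel. This shows that the density of $\mu$ is at most $2\prod_j(2e^Ba_j/\delta)$.

On the support of $\mu$, concavity and (5) give

$$L(\mathbf 1)-L(x)\le\sum_j\partial_jL(x)(1-x_j)\le N/\delta^2.$$

The tangent plane at $\mathbf 1$ gives $\int_Ce^L\le e^{L(\mathbf 1)}/\prod_ja_j$, and $R$ oscillates by at most $NB$. Thus $\pi(x)\ge e^{-NB-N/\delta^2}\prod_ja_j$ on the support of $\mu$. The factors $a_j$ cancel in $\mu/\pi$, and so $\mathrm{KL}(\mu\|\pi)\le2N/\delta^2$.

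By (i) and Pinsker's inequality,

$$\|\mu_{2k_0+k}-\pi\|_{\rm TV}\le3\varepsilon/8+\delta^{-1}\sqrt N\,e^{-k/(2\kappa m)}.$$

Since $\log(1/\delta)\le K(B+\log(N/\varepsilon))$, part (ii) follows. $\square$

### 3.4 Implementation issues

Each pixel update can be made exactly by rejection, in spite of the infinite sums. Divide $[0,1]$ into $\lceil B\rceil$ equal intervals. On the interval with right endpoint $t_k$, choose $\hat\ell_k\in[\ell(t_k),\ell(t_k)+1]$ and $b_k\in[\zeta(t_k)/2,\zeta(t_k)]$. By concavity of $\ell$,

$$e^{\ell(t)-r(t)}\le\exp\big(\hat\ell_k-b_k(t_k-t)-r(t_k)+1\big).$$

Use this piecewise exponential envelope as the proposal. Since $e^{\ell(t)}\ge e^{\ell(t_k)}\big(1-\zeta(t_k)(t_k-t)\big)_+$, the acceptance probability is at least $e^{-3}/4$.

The ratios of consecutive terms of $s_i$ decrease to zero, so partial sums and geometric tail bounds enclose $s_i$ and $s_i'$ to any accuracy. Each acceptance test is therefore decided without error after finitely many terms, almost surely. This is the series method of [6].

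On average, a sweep uses $O(B)$ evaluations of these series per nonzero entry of $H$, and $O(B)$ evaluations of $r$ per pixel. Take a local blur and a local penalty, fix $B$ and $\sigma$, and count a series evaluation as one operation. A sample of accuracy $\varepsilon$ then costs $O(N\log(N/\varepsilon))$ operations on average.

## 4 Consequences and sharpness

### 4.1 Restoration by the posterior mean

Average $\lceil2\varepsilon^{-2}\log(2N/\beta)\rceil$ independent runs of Algorithm 1, each of accuracy $\varepsilon/2$. By Hoeffding's inequality, with probability at least $1-\beta$ the result is within $\varepsilon x^+$ of the posterior mean at every pixel. For local models, the exact minimum mean square error estimate can thus be approximated in time nearly linear in $N$. The next result shows that this can also be done window by window.

**Theorem 3.** *Assume (1)–(2). Suppose that the pixels form a subset of $\mathbb Z^3$, which covers planar images, and that interacting pixels are within sup-distance $D_0\ge1$. Let $W$ be the set of pixels within distance $D$ of a pixel $j$. There is a constant $M$, depending only on $B$, $\sigma$ and $D_0$, such that for all data and all values of $x_{W^c}$,*

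$$\big\|\pi(x_j\in\cdot\mid x_{W^c})-\pi(x_j\in\cdot)\big\|_{\rm TV}\le Me^{-D/M}.$$

*In particular, arbitrary changes to the observations whose rows of $H$ vanish on $W$ move the posterior mean of $x_j$ by at most $2x^+Me^{-D/M}$.*

*Proof.* We use the disagreement argument of [7]. Given $x_{W^c}$, the law of $x_W$ is a posterior of the same form, with a larger background and the same bound $B$. Run the sequential sampler on $W$ under two values of $x_{W^c}$. Use the same initial image, the same choices of pixels, and the same draws whenever the conditional densities agree.

Put $n=|W|$, $l=\lfloor D/D_0\rfloor$ and $\nu=(2D_0+1)^3$. We may assume that $D$ is large. A disagreement at $j$ after $k$ steps requires a path of $l$ interacting pixels that ends at $j$ and is updated in order. Its probability is at most

$$\nu^l\binom kln^{-l}\le\Big(\frac{e\nu k}{nl}\Big)^l.$$

For $k=\lfloor nl/(e^2\nu)\rfloor$ this is at most $e^{-l}$. By Theorem 2 with $\alpha=0$, each chain is then within $ne^{B}e^{-k/(K\kappa n)}$ of its target. Since $n\le(2D+1)^3$, the two conditional laws of $x_j$ differ by at most $Me^{-D/M}$.

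Averaging over one of the two boundary values proves the first claim. The second follows because the law of $x_W$ given $x_{W^c}$ does not involve the changed observations. $\square$

### 4.2 Other data fidelity terms

Take $H=0$, so that $\sigma$ plays no role, and place the whole energy in $\rho$. This gives a statement about general log-concave distributions.

**Corollary 1.** *Let $f$ be convex on $[0,1]^N$ and $B$-Lipschitz in each coordinate, with $B\ge1$. Then $\pi\propto e^{-f}$ satisfies (4) with $\kappa=KB^3e^B$. For $\varepsilon\in(0,1/2)$ and any starting point, the sequential random-scan Gibbs sampler is within $\varepsilon$ of $\pi$ after $KB^3e^BN(B+\log(N/\varepsilon))$ updates.*

This covers the Gaussian fidelity term and the approximations listed in [5, Table 1], under their convexity conditions. For these terms, $B$ depends on the data.

### 4.3 Lower bounds

*The order $N\log N$ is optimal for sequential updates.* Start from a fixed image. After $\frac12N\log N$ updates, some pixel is still untouched with probability tending to one. The images that agree with the initial one in some pixel form a $\pi$-null set.

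*Convexity is needed.* The energy $-\frac BN\big(\sum_j(x_j-\frac12)\big)^2$ is $B$-Lipschitz in each coordinate. Let $\langle x\rangle$ be the average of the pixels. Comparison with the cube $[3/4,1]^N$ shows that the set $|\langle x\rangle-\frac12|\le\frac18$ has probability at most $(4e^{-3B/64})^N$. This set separates two regions of equal mass. For $B\ge30$, sequential mixing therefore takes time exponential in $N$.

*The dependence on $B$ must be exponential when $\alpha=0$.*

**Proposition 1.** *Let $B\ge80$, $N=\lfloor e^{B/32}/4\rfloor$, $x^+=1$, $H=0$ and $\rho(x)=\frac B2\sum_j(x_j-\langle x\rangle)^2$. Then (1)–(2) hold, and any constant $\kappa$ for which (4) holds with singletons is at least $N/48$.*

*Proof.* We have $|\partial_j\rho|\le B$. The density of $\langle x\rangle$ at $a\in[0,1]$ is proportional to $\mathbb P(a\mathbf 1+Z\in C)$, where $Z$ is a centred Gaussian vector whose coordinates have variance at most $1/B$. For $a\in[1/4,3/4]$, this probability is at least $1-2Ne^{-B/32}\ge1/2$. The density is thus at least $1/2$ on this interval, and $\mathrm{Var}_\pi\langle x\rangle\ge1/192$.

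Apply (4) to $\mu=\big(1+t(\langle x\rangle-\frac12)\big)\pi$ and let $t\to0$. This gives

$$\mathrm{Var}_\pi\langle x\rangle\le\kappa\sum_j\mathbb E_\pi\mathrm{Var}\big(\langle x\rangle\mid x_k,\ k\ne j\big)\le\frac\kappa{4N}.\qquad\square$$

## 5 Conclusion

On a bounded intensity range, and for convex penalties with bounded partial derivatives, the exact Poisson-Gaussian posterior can be sampled in $O(\log N)$ Gibbs sweeps. The bound is uniform in the data and the initial image, and it holds however ill-conditioned the blur is. Finite-range models of this kind have exponentially decaying boundary influence at every regularization weight.

The result settles the dependence on the image size. Its constant is too large to serve as a numerical stopping rule at the intensities used in [5], and Proposition 1 shows that a subexponential dependence on $B$ needs further assumptions, such as strong convexity. We leave open the case of an unbounded intensity range, a bound uniform as $\sigma\to0$, and deterministic scan orders.
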